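# Reconciliation $k$-median: Tight Locality Gaps for Swap Local Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconciliation $k$-median adds to the $k$-median cost $\lambda$ times the sum of pairwise distances between the chosen representatives. Ordozgoiti and Gionis analyzed single-swap local search for this problem. They asked for tight examples, and whether swapping $p$ facilities at a time gives better guarantees. We answer both questions, asymptotically in $k$, for $p=o(k)$.

Suppose that all clusters of the local optimum and of the optimum have $L$ clients, and fix $\tau=\lambda k/L$. We show that the worst-case ratio between the two solutions tends to $3$ for $\tau\le 1$, to $2+1/\tau$ for $1\le\tau\le\varphi$, and to $1+\tau$ for $\tau\ge\varphi$, where $\varphi$ is the golden ratio. The limit is the same for every $p=o(k)$. In particular, under the hypotheses of the earlier bound $\max\{11,4\lambda\}$, the correct asymptotic constant is $3$.

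For large but unequal clusters the ratio is linear in their imbalance. With no condition on cluster sizes, and with the clients as facilities, it is $(1+o(1))\max\{1,\lambda\}k$. This refutes the earlier bound $2(\lambda k+5)$ for $\lambda<1/2$ and large $k$.

## 1 Introduction

Suppose that an organization elects a committee of $k$ people who should represent its members well and also be able to agree with each other. It starts from some committee and replaces a few people at a time, as long as this improves the committee. How bad can the final committee be? Does it help to replace more people at once?

Ordozgoiti and Gionis [1] modeled the quality of a committee as follows. Given facilities $F$ and clients $C$ in a metric space, the cost of a set $S\subseteq F$ of exactly $k$ facilities is

$$\mathrm{cost}(S)=\sum_{x\in C}\min_{s\in S}d(x,s)+\lambda\sum_{\{s,s'\}\subseteq S}d(s,s').$$

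They state two guarantees for single-swap local search when $F=C$. The first is a ratio of $2(\lambda k+5)$. The second is a ratio of $\max\{11,4\lambda\}$, provided that all clusters of the returned and the optimal solution have the same size, which is at least $\lceil2\lambda\rceil k$. Equality of the sizes was added to the hypotheses in an erratum. They leave open whether these bounds are tight, and whether larger swaps improve them as they do for $k$-median.

We determine how far each guarantee can be improved. Our contributions are the following.

- **Equal clusters.** For cluster size $L$ and fixed $\tau=\lambda k/L$, we find the exact limit of the locality gap as $k\to\infty$. It equals $3$ throughout the range considered in [1]. It then falls to $\varphi^2\approx2.618$ at $\tau=\varphi$, and grows linearly afterwards. Swaps of size $o(k)$ do not change it.
- **Unequal clusters.** When clusters are large and their sizes differ by a factor $\beta$, the gap is linear in $\beta$, and it can reach $k-p-2$. So the constant bound is false without a balance hypothesis such as the one in the erratum.
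- **Arbitrary clusters.** For $F=C$ and $p\le k-3$, the gap lies between $\max\{1,\lambda\}(k-p-2)$ and $\max\{k,\lambda k+5\}$. Single-swap search can have ratio $k-3$ even from a random start.

These lower bounds concern local search. They are not hardness results for the problem.

Section 2 reviews related work and Section 3 fixes notation. Section 4 states the results, Section 5 describes the examples, and Section 6 concludes. The proofs are in the Appendix.

## 2 Related work

For $k$-median, Arya et al. [2] proved that $p$-swap local search has locality gap $3+2/p$, and gave matching examples. Gupta and Tangwongsan [3] simplified the analysis. We use the pairing of [3] in Lemma 1, and the capture relation and client permutation of [2] in Lemma 2. Indexing clients by a locally optimal and an optimal facility, as we do in Section 5.2, is a familiar device in lower bounds for local search; see, for example, [2, 5].

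Cohen-Addad et al. [5] improved on the factor $3$ for $k$-median by searching with a modified objective. Friggstad and Zhang [6] gave a tight multi-swap analysis for red-blue median. Other methods approximate $k$-median within $2+\varepsilon$ [7] and, according to a recent preprint, within $1+2/e+\varepsilon$ [8].

For reconciliation $k$-median, Spoerhase et al. [4] obtained a constant-factor approximation with a different algorithm, based on $k$-facility location. For local search, the best bounds we know of are those of [1], and we know of no earlier tight example.

## 3 Problem formulation

### 3.1 Preliminaries

Let $n=|C|$, $k\ge2$ and $\lambda>0$. A *solution* is a set $T\subseteq F$ with $|T|=k$. Put

$$f(T)=\sum_{x\in C}\min_{t\in T}d(x,t),\qquad g(T)=\sum_{\{t,t'\}\subseteq T}d(t,t'),\qquad D(y,T)=\sum_{t\in T}d(y,t),$$

so that $\mathrm{cost}(T)=f(T)+\lambda g(T)$. We write $\mathrm{opt}$ for the minimum cost.

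Each client is assigned to a nearest facility of $T$. The *cluster* $N_T(t)$ is the set of clients assigned to $t$. Our upper bounds hold however ties are broken, and the clusters in our examples involve no ties.

### 3.2 Local optima

A solution $S$ is a *$p$-local optimum* if no solution $T$ with $|T\setminus S|\le p$ is cheaper. The algorithm of [1] starts from a uniformly random solution and makes improving single swaps until it reaches a $1$-local optimum. The *locality gap* of a class of instances is the supremum of $\mathrm{cost}(S)/\mathrm{opt}$ over its local optima. Every $p$-local optimum is a $1$-local optimum, so upper bounds for $p=1$ hold for all $p$.

## 4 The local-search algorithm

We begin with no assumption on the clusters.

**Theorem 1.** *Let $\lambda>0$ and $1\le p\le k-3$.*

*(a) If $F=C$, every $1$-local optimum costs at most $\max\{k,\lambda k+5\}\cdot\mathrm{opt}$.*

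*(b) Some instance with $F=C$ has a $p$-local optimum of cost at least $\max\{1,\lambda\}(k-p-2)\cdot\mathrm{opt}$. If $F\ne C$ is allowed, the gap is unbounded.*

*(c) For every $\varepsilon>0$ there is an instance with $F=C$ on which, with probability at least $1-\varepsilon$ over the random start, every execution of single-swap search returns a solution of cost at least $(k-3)\cdot\mathrm{opt}$.*

Parts (b) and (c) contradict [1, Theorem 2] when $\lambda<1/2$ and $k$ is large. The last inequality in the proof of that theorem has coefficient $2k$ on the optimum's term $\lambda g(O)$, and this can exceed $2(\lambda k+5)$. Part (a) is a corrected and asymptotically tight statement.

Next we consider clusters that are large but unequal.

**Theorem 2.** *(a) Let $S$ be a $1$-local optimum whose clusters have at least $L$ clients, and let $O$ be a solution whose clusters have at most $\beta L$ clients. If $\tau=\lambda k/L<1$, then*

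$$\mathrm{cost}(S)\le\frac{\max\{5+\tau,\ \beta+2\}}{1-\tau}\,\mathrm{cost}(O).$$

*(b) Let $\lambda>0$, let $m\ge1$ and $\beta\ge2$ be integers, and let $k=(\beta+1)m$ and $1\le p<k-2m$. For all sufficiently large $L$, some instance with $F=C$ has a $p$-local optimum $S$ with*

$$\mathrm{cost}(S)\ge(\beta-1-p/m)\cdot\mathrm{opt},$$

*where every cluster of $S$, and of every optimal solution, has $L$ or $\beta L$ clients.*

For $\beta\ge3$ and $L\to\infty$, the gap is therefore between $\beta-1-p/m$ and $\beta+2$. Taking $m=1$ shows that no lower bound on cluster sizes, by itself, brings the gap below $k-p-2$.

Our main result concerns equal clusters. Let $\varphi=(1+\sqrt5)/2$ and

$$\gamma(\tau)=\begin{cases}3,&0\le\tau\le1,\\ 2+1/\tau,&1\le\tau\le\varphi,\\ 1+\tau,&\tau\ge\varphi.\end{cases}$$

**Theorem 3.** *(a) Let $S$ be a $1$-local optimum and $O$ a solution, and suppose that all clusters of both have exactly $L$ clients. If $\tau=\lambda k/L\le\max\{1,k-2\}$, then*

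$$\mathrm{cost}(S)\le\Big(\gamma(\tau)+\frac2{k-1}\Big)\mathrm{cost}(O).$$

*(b) For all $\tau,\varepsilon>0$ there is $c>0$ with the following property. Whenever $1\le p\le ck$, there are $\lambda$, $L$ with $\lambda k/L=\tau$, and an instance with $F=C$ that has a $p$-local optimum $S$ and a unique optimum $O$. All their clusters have $L$ clients, and*

$$\mathrm{cost}(S)\ge(\gamma(\tau)-\varepsilon)\,\mathrm{cost}(O).$$

*(c) For every $\varepsilon>0$ there is $c>0$ such that, for every prescribed $\lambda>0$ and all $1\le p\le ck$, such an instance exists with $L\ge\lceil2\lambda\rceil k$ and $\mathrm{cost}(S)\ge(3-\varepsilon)\,\mathrm{cost}(O)$.*

The hypotheses of [1, Theorem 3] imply $\tau\le1/2$. Part (a) thus replaces $\max\{11,4\lambda\}$ by $3+2/(k-1)$, and it does not require $F=C$. By part (c), the constant $3$ is best possible for every $\lambda$, even with swaps of size $o(k)$.

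## 5 Tight examples

### 5.1 Two towns

This example is used for Theorems 1 and 2. Let $k=(\beta+1)m$, fix $0<\Delta<\lambda(k-2m-p)$, and put $K=\lambda k^2+k\Delta$ and $K'=\lambda k^2K+1$.

There are two towns, west and east. Each town has $m$ districts, each district has $\beta$ sites, and each site has $L$ points. Every point is both a client and a facility. Distances between distinct points are as follows.

| Position of the two points | Distance |
|---|---|
| different towns | $1$ |
| same town, different districts | $K/L$ |
| same east district, different sites | $\Delta/L$ |
| same west district, different sites | $K'/L^2$ |
| same site | $1/L^3$ |

For large $L$ this is an ultrametric. The local optimum $S$ takes one point from each west site and one from each east district. The optimum does the reverse. Each facility moved east saves $\Delta$ in service cost, but the first $p$ such moves add more than that in disagreement.

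### 5.2 Balanced instances

These examples are used for Theorem 3. Fix integers $h\le k$ and $w>k$. A pair $(i,j)\in\mathbb Z_k^2$ is a *type* if $j-i\in\{0,\dots,h-1\}$.

The points are $S=\{s_i:i\in\mathbb Z_k\}$, $O=\{o_j:j\in\mathbb Z_k\}$, and $w$ *ordinary* points $x_{ij}$ of each type $(i,j)$. Every point is both a client and a facility. We use the shortest-path metric of the graph with the following edges:

- $x_{ij}o_j$, of length $a$;
- $x_{ij}s_i$, of length $b$;
- all pairs in $O$, of length $\alpha$;
- all pairs in $S$, of length $\sigma$.

Let $0<\xi\le1/12$, and write $y^+=\max\{y,0\}$. The parameters depend on $\tau$.

| Range | $h$ | $a$ | $b$ | $\alpha$ | $\sigma$ |
|---|---|---|---|---|---|
| $0\le\tau\le1$ | $\lceil\sqrt{pk}\rceil$ | $(1-\tau)/4+\xi$ | $1-a$ | $1$ | $1$ |
| $1<\tau\le\varphi$ | $\lceil\sqrt{pk}\rceil$ | $\xi$ | $1-a$ | $1$ | $2-1/\tau$ |
| $\tau>\varphi$ | $1$ | $1$ | $1$ | $\xi$ | $2-\xi$ |

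In the first two rows, $p\ll h\ll k$. Since $h\gg p$, a swap cannot open good replacements for most clients of the facilities it closes. Since $h\ll k$, every new facility is far from almost all of $S$. In the third row, $S$ serves the ordinary points as well as $O$ does, but it is spread out and cannot contract in small steps.

## 6 Conclusions

We have determined the asymptotic locality gap of reconciliation $k$-median for equal clusters with fixed $\lambda k/L$, and for arbitrary clusters with $F=C$. In neither case do swaps of size $o(k)$ improve on single swaps. For large clusters, the gap is governed by their imbalance. It remains open to find the exact equal-cluster gap when $p$ is a constant fraction of $k$, and the exact gaps in Euclidean space.

## Appendix

### A.1 Lower bounds

**Proof of Theorem 2(b).** We use the instance of Section 5.1. Constants hidden in $O(\cdot)$ do not depend on $L$.

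For a solution $T$, let $z$ be its number of east facilities and $e$ the number of east sites it misses. If $T$ misses a district, it costs at least $\beta K$. Otherwise $m\le z\le k-m$, $e\ge k-m-z$, and

$$\mathrm{cost}(T)=\lambda z(k-z)+e\Delta+O(1/L).\tag{1}$$

This is less than $\beta K$ for large $L$, so we may ignore solutions that miss a district. Put

$$\psi(z)=\lambda z(k-z)+\Delta(k-m-z).$$

*The optimum.* The function $\psi$ is strictly concave, and $\psi(m)=\psi(k-m)+\Delta(k-2m)$. Its unique minimum on $[m,k-m]$ is therefore $\psi(k-m)=\lambda m(k-m)$. For large $L$, every optimum has $z=k-m$ and $e=0$. It thus has one point in each east site and one in each west district. Its clusters, like those of $S$, have $L$ or $\beta L$ clients.

*Local optimality.* We have $\mathrm{cost}(S)=\psi(m)+O(1/L)$. For $1\le j\le p$,

$$\psi(m+j)-\psi(m)=j\big(\lambda(k-2m-j)-\Delta\big)>0,$$

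so every neighbor of $S$ with $z>m$ is more expensive.

A neighbor with $z=m$ has one point in each east district. If it meets every west site, it is the image of $S$ under an isometry and has the same cost. If it misses a west site, then $f$ rises by at least $K'/L-O(1/L^2)$, while $\lambda g$ falls by at most $\lambda k^2K/L$. By the choice of $K'$, it is more expensive.

*The ratio.* As $L\to\infty$, the ratio tends to $\psi(m)/\psi(k-m)$. As $\Delta\to\lambda(k-2m-p)$, this tends to

$$1+(\beta-1-p/m)(1-1/\beta)>\beta-1-p/m.\tag{2}$$

It suffices to fix $\Delta$ close enough to its upper limit. ∎

**Proof of Theorem 1(b) and (c).** Take $m=1$ and $\beta=k-1$. Theorem 2(b) gives the ratio $k-p-2$.

To gain a factor $\lambda$, shrink each west site to a single point. Every solution now has $z\ge1$, and (1) still holds for $1\le z\le k-1$. All solutions with $z=1$ have the same cost. So $S$ remains a $p$-local optimum, of cost $\psi(1)+O(1/L)$. A solution with $z=k$ that meets all east sites costs $k-1+O(1/L)$. Since $\psi(k-1)=\lambda(k-1)$, the ratio is at least $\lambda(k-p-2)$ by (2), for suitable $\Delta$ and $L$.

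If we also remove the west points from $C$, keeping them in $F$, the same argument shows that $S$ is a $p$-local optimum. The solution with $z=k$ now costs $O(1/L)$, so the gap is unbounded. This proves (b).

For (c), take $p=1$ and replace the west town by $M\ge k$ points at mutual distance $1/(ML)$. Equation (1) holds for $1\le z\le k-1$, uniformly in $M$. For $M$ large compared with $L$, the random start has $z=0$ with probability at least $1-\varepsilon$.

Every solution with $z=1$ costs $\psi(1)+O(1/L)$, and every solution with $z=2$ costs at least $\psi(2)>\psi(1)$. Hence, for large $L$, no execution reaches $z=2$. Solutions with $z=0$ cost at least $L$. The output therefore costs at least $\psi(1)$, whereas $\mathrm{opt}\le\psi(k-1)+O(1/L)$. Now (2) gives the ratio $k-3$. ∎

**Proof of Theorem 3(b) and (c).** We use the instances of Section 5.2, with $L=hw+2$. Choose $c>0$ with $13\sqrt c<3\xi$, and let $1\le p\le ck$. In particular, $k\ge1/c$.

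For a solution $T$, let $d_{ij}(T)$ be the distance to $T$ from an ordinary point of type $(i,j)$ that is not in $T$. Define

$$\Phi(T)=\frac1h\sum_{\text{types }(i,j)}d_{ij}(T)+\frac\tau k\,g(T).$$

If $w\to\infty$ and $\lambda k/L\to\tau$, then $\mathrm{cost}(T)/L-\Phi(T)\to0$ uniformly in $T$. Indeed, $w/L\to1/h$, and the at most $3k$ clients in $S\cup O\cup T$ have a vanishing effect. Moreover, $\Phi$ takes its values in a finite set that does not depend on $w$. Strict inequalities between values of $\Phi$ therefore pass to costs for large $w$. We shall prove:

- **(I)** $\Phi(T)>\Phi(S)$ whenever $1\le|T\setminus S|\le p$;
- **(II)** $\Phi(T)>\Phi(O)$ whenever $T\ne O$.

**Case $0\le\tau\le\varphi$.** Here $0<a\le1/3$, $a+b=1$ and $1\le\sigma<2$. The parameters satisfy

$$4a-1+\tau(2-\sigma)=4\xi.\tag{3}$$

Let *star $j$* consist of $o_j$ and all ordinary points with second index $j$. A path between $S$ and $O$ passes through an ordinary point, at length $a+b=1$, and $x_{ij}$ is adjacent only to $o_j$ and $s_i$. This gives the following distances.

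- Distinct points of $O$ are at distance $1$, and distinct points of $S$ are at distance $\sigma$.
- $d(s_i,o_j)$ is $1$ if $(i,j)$ is a type, and $2$ otherwise.
- A point $x_{ij}$ is at distance $a$ from $o_j$, at distance $2a\le b$ from the other ordinary points of star $j$, and at distance $b$ from $s_i$. It is at distance at least $1+a$ from every other point; here we use $2b\ge1+a$.
- If $(i',j)$ is not a type, then $d(x_{ij},s_{i'})=\min\{b+\sigma,a+2\}\ge2-a$.

*Proof of (I).* Let $T=(S\setminus Q)\cup P$, where $P=T\setminus S$ and $|P|=|Q|=t\le p$. Suppose that $P$ consists of $u$ points of $O$ and $v$ ordinary points.

Each star has $h$ types. In a star that meets $P$, each type gains at most $b-a$ if the star's point of $O$ is in $P$, and at most $b-2a$ otherwise. In a star that does not meet $P$, no type gains, and type $(i,j)$ loses at least $1+a-b=2a$ if $s_i\in Q$. At least $th-t^2$ types suffer this loss. So the first term of $\Phi$ changes by at least

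$$-u(b-a)-v(b-2a)+2at(1-p/h).$$

For the second term, we have $g(T)-g(S)\ge\sum_{y\in P}D(y,S\setminus Q)-\sigma tk$. Each $y\in P$ is far from at least $k-p-h$ points of $S\setminus Q$: at distance $2$ if $y\in O$, and at distance at least $2-a$ if $y$ is ordinary. So the second term changes by at least

$$\tau\big(2u+(2-a)v-\sigma t\big)-2\tau t(p+h)/k.$$

Adding the two bounds and using (3), we obtain

$$\Phi(T)-\Phi(S)\ge4\xi u+\big(4\xi+a(1-\tau)\big)v-t\Big(\frac ph+\frac{4(p+h)}k\Big).$$

We have $a(1-\tau)\ge-\xi$, because $a=\xi$ when $1<\tau\le\varphi$. Also $p/h\le\sqrt c$ and $(p+h)/k\le3\sqrt c$. The right-hand side is thus at least $t(3\xi-13\sqrt c)>0$.

*Proof of (II).* Let $T\setminus O$ consist of $u$ points of $S$ and $v$ ordinary points, where $u+v\ge1$. Then $T$ omits $u+v$ points of $O$. Let $v'\le v$ be the number of indices $j$ such that $o_j\notin T$ but $T$ meets star $j$.

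If $o_j\in T$, the types of star $j$ still pay $a$. In the other $u+v$ stars a type pays at least $1+a$, with two exceptions. In $v'$ stars all types pay $2a$, and at most $uh$ further types pay $b$. So the first term of $\Phi$ changes by at least

$$u+v-(1-a)v'-2au.$$

All distances within $O$ equal $1$. A pair in $T$ has distance below $1$ only if it lies in one star or has the form $\{x_{ij},s_i\}$. There are at most $v$ pairs of the second kind, each at distance $1-a$. If star $j$ contains $n_j$ points of $T$, the number of pairs of the first kind is

$$\sum_j\binom{n_j}2\le\frac k2\sum_j(n_j-1)^+=\frac k2(v-v').$$

So the second term changes by at least $-\tau(v-v')/2-\tau av/k$. Our parameters satisfy $1-\tau/2\ge a$, and hence

$$\begin{aligned}\Phi(T)-\Phi(O)&\ge u(1-2a)+av'+(1-\tau/2)(v-v')-\tau av/k\\&\ge u(1-2a)+av(1-\tau/k)>0.\end{aligned}$$

**Case $\tau>\varphi$.** Every ordinary point is at distance at least $1$ from every other point. So both $S$ and $O$ minimize the first term of $\Phi$. Pairs within $O$ are at distance $\xi$ and all other pairs are at distance at least $1$, which proves (II).

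Each point outside $S$ is at distance at least $2$ from all but at most one point of $S$. A swap of size $t\le p$ therefore changes $g$ by at least

$$2t(k-p-1)-(2-\xi)tk\ge tk(\xi-4c)>0.$$

This proves (I).

**The ratio.** In both cases,

$$\frac{\Phi(S)}{\Phi(O)}=\frac{b+\tau\sigma(1-1/k)/2}{a+\tau\alpha(1-1/k)/2}.$$

As $\xi\to0$ and $k\to\infty$, this tends in the three ranges of $\tau$ to

$$\frac{3+3\tau}{1+\tau}=3,\qquad\frac{\tau+1/2}{\tau/2}=2+\frac1\tau,\qquad 1+\tau.$$

For (b), choose $\xi$ and $c$ small enough, take $w$ large, and set $\lambda=\tau L/k$. For (c), use the instance with $\tau=0$, keep $\lambda$ fixed, and take $w$ large.

**The clusters.** The unique nearest facility of $x_{ij}$ is $s_i$ in $S$ and $o_j$ in $O$. Also, $s_i$ is a nearest point of $S$ to $o_i$, and $o_i$ is a nearest point of $O$ to $s_i$. To remove ties, add $\eta>0$ to each distance $d(s_i,o_i)$, and add $2\eta$ to every other positive distance. The result is a metric, and all strict inequalities persist for small $\eta$. Every cluster of $S$ and of $O$ now has exactly $hw+2=L$ clients. ∎

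### A.2 Approximation guarantees

Let $S$ be a $1$-local optimum and $O\ne S$ a solution; the bounds are trivial for $O=S$. For a client $x$, let $s(x)\in S$ and $o(x)\in O$ be its facilities, at distances $b_x$ and $a_x$ respectively. Put

$$I=S\cap O,\qquad S'=S\setminus I,\qquad O'=O\setminus I,\qquad X=\sum_{s\in S}\sum_{o\in O}d(s,o).$$

A solution must contain $k$ distinct facilities, so we test only swaps $(s,o)\in S'\times O'$. For each of them, local optimality gives

$$0\le f(S-s+o)-f(S)+\lambda\big(D(o,S)-D(s,S)\big).\tag{4}$$

We use two facts repeatedly. First, $a_x\ge b_x$ when $o(x)\in I$, so

$$\sum_{x:\,o(x)\in O'}(a_x-b_x)\le f(O)-f(S).\tag{5}$$

Second, the terms for $I$ cancel in the following difference, so

$$\sum_{o\in O'}D(o,S)-\sum_{s\in S'}D(s,S)=X-2g(S).\tag{6}$$

**Lemma 1.** $\mathrm{cost}(S)\le5f(O)+\lambda X$.

*Proof.* Following [3], map each $o\in O$ to a nearest point $\eta(o)\in S$. Each point of $I$ is mapped to itself. If $o\in O'$ is the only preimage of $\eta(o)$, then $\eta(o)\in S'$, and we pair the two. The remaining points of $O'$ number at most twice the points of $S$ with no preimage, all of which lie in $S'$. Pair them with those points, using each at most twice.

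In the swap for a pair $(s,o)$, send $N_O(o)$ to $o$. Send each other client $x\in N_S(s)$ to $\eta(o(x))\ne s$, which is at distance at most $2a_x+b_x$. By (5), the changes in $f$ sum to at most $5f(O)-f(S)$.

Sum (4) over the pairs, and add the zero terms $\lambda(D(o,S)-D(o,S))$ for $o\in I$. The positive $D$-terms sum to $X$. There are $k$ negative $D$-terms. The triangle inequality gives $D(y,S)\ge g(S)/(k-1)$ for every $y$, so together they are at least $g(S)$ in absolute value. Thus $0\le5f(O)-f(S)+\lambda X-\lambda g(S)$. ∎

**Proof of Theorem 1(a).** Each $s\in S$ is a client, so

$$D(s,O)\le ka_s+D(o(s),O)\le ka_s+g(O).$$

Hence $X\le kf(O)+kg(O)$. By Lemma 1, $\mathrm{cost}(S)\le(\lambda k+5)f(O)+k\lambda g(O)$. ∎

**Proof of Theorem 2(a).** For $x\in N_S(s)$ we have $D(s,O)\le k(a_x+b_x)+D(o(x),O)$. Averaging over each cluster of $S$ and summing gives

$$X\le\frac kL\big(f(O)+f(S)\big)+\sum_{o\in O}w_oD(o,O),\qquad w_o=\sum_{x\in N_O(o)}\frac1{|N_S(s(x))|}.$$

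Here $w_o\le\beta$ and $\sum_ow_o=k$. We have $w_o+w_{o'}\le\beta+\min\{w_o,w_{o'}\}$, and the triangle inequality gives $d(o,o')\le(D(o,O)+D(o',O))/k$. Therefore

$$\begin{aligned}\sum_ow_oD(o,O)&=\sum_{\{o,o'\}}(w_o+w_{o'})\,d(o,o')\\&\le\beta g(O)+\frac1k\sum_oD(o,O)\sum_{o'\ne o}\min\{w_o,w_{o'}\}\le(\beta+2)g(O).\end{aligned}$$

Lemma 1 now yields $(1-\tau)\,\mathrm{cost}(S)\le(5+\tau)f(O)+(\beta+2)\lambda g(O)$. ∎

From now on, all clusters of $S$ and $O$ have $L$ clients, so $n=kL$. Define

$$A=\frac{f(O)}n,\quad B=\frac{f(S)}n,\quad\alpha=\frac{2g(O)}{k^2},\quad\sigma=\frac{2g(S)}{k^2},\quad\delta=\frac X{k^2},\quad\kappa=\frac k{k-1}.$$

Then $\mathrm{cost}(O)=n(A+\tau\alpha/2)$ and $\mathrm{cost}(S)=n(B+\tau\sigma/2)$. Also $\lambda(X-2g(S))=n\tau(\delta-\sigma)$.

For a uniformly random client $x$, the facilities $s(x)$ and $o(x)$ are uniform on $S$ and $O$. We have

$$d(s(x),o)\le b_x+a_x+d(o(x),o),\qquad d(s,o(x))\le d(s,s(x))+b_x+a_x.$$

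Averaging these over $x$, $o$ and $s$ gives

$$\delta\le A+B+\min\{\alpha,\sigma\}.\tag{7}$$

We need two more inequalities. The first uses a matching of swaps.

**Lemma 2.** $B-3A\le\tau(\delta-\sigma)$.

*Proof.* As in [2], say that $s$ *captures* $o$ if $|N_S(s)\cap N_O(o)|>L/2$. Since all clusters have size $L$, the capturing pairs form a partial matching. Choose a perfect matching between $S'$ and $O'$ that contains all capturing pairs in $S'\times O'$.

List each $N_O(o)$ so that clients with the same $s(x)$ are consecutive, and let $\pi$ shift the list cyclically by $\lfloor L/2\rfloor$ places. Then $\pi$ permutes each cluster of $O$, and $s(\pi(x))\ne s(x)$ unless $s(x)$ captures $o(x)$. Put

$$r_x=a_x+a_{\pi(x)}+b_{\pi(x)}-b_x.$$

The triangle inequality gives $r_x\ge d(x,s(\pi(x)))-b_x\ge0$. Also $\sum_xr_x=2f(O)$.

In the swap for a matched pair $(s,o)$, send $N_O(o)$ to $o$. Consider any other client $x\in N_S(s)$. If $o(x)\in I$, send it to $o(x)$. Otherwise $s$ does not capture $o(x)$, and we send $x$ to $s(\pi(x))\ne s$. In both cases its cost rises by at most $r_x$.

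By (5), the changes in $f$ sum to at most $3f(O)-f(S)$. Sum (4) over the matching, apply (6), and divide by $n$. ∎

The second inequality uses all swaps. It shows that $S$ can serve the clients much worse than $O$ only if $O$ is spread out or a swap increases the disagreement.

**Lemma 3.** *For every $\theta\in[1,k-1]$,*

$$(1+\theta)(B-A)\le\theta\kappa\alpha+\tau(\delta-\sigma).$$

*Proof.* Sum (4) over all of $S'\times O'$, giving each swap weight $1/|S'|$. By (6), the $D$-terms contribute $n\tau(\delta-\sigma)$.

Fix a client $x$, and let $\Delta_x$ be its contribution to the changes in $f$. For $o\in O$ put

$$u_o=(d(x,o)-b_x)^+,\qquad v_o=(b_x-d(x,o))^+.$$

Note that $v_o=0$ for $o\in I$. If $s\ne s(x)$, the swap $(s,o)$ changes the cost of $x$ by at most $-v_o$. If $s=s(x)$, the client may use any point of $I\cup\{o\}$. The change is then at most $-v_o+\ell_o$, where $\ell_o=\min\{u_{o'}:o'\in I\cup\{o\}\}$. Thus

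$$\Delta_x\le-\sum_{o\in O}v_o+\frac1{|O'|}\sum_{o\in O'}\ell_o.$$

The last term is at most the average of $u$ over $O'$, and at most $u_{o'}$ for every $o'\in I$. It is therefore at most the average of $u$ over $O$.

Let $\bar u$, $\bar v$ and $e_x$ be the averages of $u_o$, $v_o$ and $d(x,o)$ over $O\setminus\{o(x)\}$. Since $u_{o(x)}$ is the smallest of the $u_o$, the average of $u$ over $O$ is at most $\bar u$. Using $1\le\theta\le k-1$, we get

$$\begin{aligned}\Delta_x&\le-v_{o(x)}-(k-1)\bar v+\bar u\\&\le(u_{o(x)}-v_{o(x)})+\theta(\bar u-\bar v)\\&=(a_x-b_x)+\theta(e_x-b_x).\end{aligned}$$

Finally, $e_x\le a_x+D(o(x),O)/(k-1)$, so the average of $e_x$ over all clients is at most $A+\kappa\alpha$. Summing over $x$ and dividing by $n$ gives

$$0\le(A-B)+\theta(A+\kappa\alpha-B)+\tau(\delta-\sigma).\qquad∎$$

**Proof of Theorem 3(a).** Suppose first that $\tau\le1$. Add $1-\tau$ times Lemma 2 to $\tau$ times Lemma 3 with $\theta=1$. This gives

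$$(1+\tau)B-(3-\tau)A\le\tau\kappa\alpha+\tau(\delta-\sigma).$$

By (7), $\delta\le A+B+(\alpha+\sigma)/2$. Substituting, we obtain

$$B+\frac{\tau\sigma}2\le3A+(2\kappa+1)\frac{\tau\alpha}2.$$

Since $2\kappa+1=3+2/(k-1)$, the claim follows.

Now suppose that $1<\tau\le k-2$. Apply Lemma 3 with $\theta=1+\tau$, and substitute $\delta\le A+B+\alpha$ from (7). This gives

$$2B+\tau\sigma\le2(1+\tau)A+\big((1+\tau)\kappa+\tau\big)\alpha,$$

that is,

$$B+\frac{\tau\sigma}2\le(1+\tau)A+\Big(2+\frac1\tau+\frac{1+1/\tau}{k-1}\Big)\frac{\tau\alpha}2.$$

For $\tau\ge1$ we have $\gamma(\tau)=\max\{1+\tau,\,2+1/\tau\}$. Both coefficients are therefore at most $\gamma(\tau)+2/(k-1)$. ∎
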